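# Nesterov's Acceleration under the Interpolation Hypothesis: How Closely Must the Losses Agree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal linear rate of stochastic minimization when the sampled losses are smooth and strongly convex with condition number $\kappa$, share a minimizer, and agree everywhere up to a factor $1+\delta$. If each sample may be queried $K$ times, the minimax number of gradient evaluations is
$$\Theta\Big(\big(\sqrt\kappa+\min\{\delta,1\}\,\kappa/K\big)\log(1/\varepsilon)\Big).$$
Stochastic Nesterov's accelerated proximal gradient method attains this rate with an explicit momentum sequence. The lower bound holds for all randomized methods. In particular, with one gradient per sample, no method beats SGD by more than a constant factor, even when every sample is within one percent of the objective at every point. Quadratic losses are an exception, and we show that a conic constraint removes this exception for momentum methods.

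**2010 Mathematics Subject Classification:** Primary 90C25, 90C15; Secondary 90C60, 68Q25. **Keywords:** interpolation, Nesterov's acceleration, stochastic proximal gradient, oracle complexity.

## 1 Introduction

The note [1] asks whether stochastic Nesterov's accelerated proximal gradient method (SNAG) keeps its $\sqrt\kappa$ rate when all sampled losses have a common minimizer. It suspects that the answer is no, and it obtains linear convergence up to an additive term when a relative error is below $\sqrt{\mu L}$.

Is the difficulty in the analysis, in the method, or in the problem? **We show that it is in the problem, even when a single sample describes the whole objective almost perfectly.**

Subtract from each loss its minimum value. We say that the losses *$\delta$-agree* if each one is at most $1+\delta$ times any other, at every point. The value $\delta=\infty$ imposes no agreement. A *$K$-query method* evaluates each sample at no more than $K$ points, so $K=1$ is the usual stochastic first order oracle. Put
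$$\bar\delta=\min\{\delta,1\},\qquad M=\sqrt\kappa+\frac{\bar\delta\,\kappa}{K}.$$

**Theorem 1.1** (the optimal rate)**.** *Let $\kappa\ge2^{12}$, $\delta\in[0,\infty]$, and let $K,N\ge1$ be integers. Consider problems that satisfy Assumption 2.1 and whose losses $\delta$-agree.*

(i) *SNAG with the momentum of Definition 3.2 is a $K$-query method. On every such problem and for every sequence of samples, its output after $N$ queries satisfies*
$$\|v_N-x^*\|^2\le2\exp\Big(-\frac N{16M}\Big)\|x_0-x^*\|^2 .$$

(ii) *In every sufficiently large dimension, for every randomized $K$-query method, there is such a problem, with finitely many losses and no nonsmooth term, on which the output $\hat x$ after $N$ queries satisfies*
$$\|\hat x-x^*\|^2\ge2^{-9}\exp\Big(-\frac{2^{16}N}{M}\Big)\|x_0-x^*\|^2$$
*with probability at least $3/4$.*

Thus $\Theta(M\log(1/\varepsilon))$ queries are necessary and sufficient to reduce the expected squared distance by a factor $\varepsilon\le2^{-20}$. The constants are not optimized. There are three consequences.

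- The accelerated rate is attainable **if and only if $\bar\delta=O(K/\sqrt\kappa)$**.
- For fixed $\delta>0$ and fixed $K$, the complexity $\kappa\log(1/\varepsilon)$ of SGD is optimal. Mini-batches, variance reduction, restarts and learned preconditioners cannot improve it.
- For fixed $\delta>0$ and any $K$, it is optimal to discard all momentum whenever the sample changes.

**What was known.** Stochastic Nesterov momentum can fail to accelerate, or diverge, on interpolating least squares problems [2, 11, 13]. These results concern particular methods. The known obstruction for all methods is statistical: when informative samples are rare, about $\kappa$ samples are needed to locate the solution ([10, Section 1.2]; see also [18]). Acceleration is possible under the strong growth condition [7, 16].

For least squares, Jain, Kakade, Kidambi, Netrapalli and Sidford [10] obtain the complexity $\sqrt{\kappa\tilde\kappa}$, up to logarithms. Here $\tilde\kappa$ measures how many samples are needed to approximate the objective within a constant factor. They ask about general convex losses. Chen, Ding and Fang [4] extend the result to generalized linear models, using the structure of these models.

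In Theorem 1.1(ii) one sample determines $x^*$ and approximates the objective within $1+\delta$, so the statistical obstruction is absent. Quadratic problems with this property and $\delta\le1$ have complexity $O(\sqrt\kappa\log(1/\varepsilon))$ (Proposition 5.1). Hence **the principle behind [10], that acceleration is possible when a few samples approximate the objective, is false for general convex losses.**

Trade-offs between speed and error are classical for adversarial inexact oracles [5, 6]. For errors relative to the gradient norm, see [12, 15]. Our lower bound cannot use an adversarial oracle: every answer is the exact gradient of an i.i.d. smooth convex loss.

The main contribution is part (ii). Part (i) uses the relaxed momentum of [1], in the spirit of the intermediate methods of [6]. For $K=1$, upper bounds of a similar form are known under variance assumptions [9, 18].

## 2 Preparations

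The norm is Euclidean, $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. We fix $L>\mu>0$ and write $\kappa=L/\mu$ and $q=1/\kappa$. In longer proofs, claims labelled (a), (b), ... are stated first and verified last. Circled numbers mark steps explained after the display.

### 2.1 Definitions

**Assumption 2.1** (interpolation)**.** *The losses are $F_\xi=f_\xi+g_\xi$. Each $f_\xi:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, and each $g_\xi$ is proper, closed and convex. One point $x^*$ minimizes every $F_\xi$. We write $G_\xi=F_\xi-F_\xi(x^*)$.*

**Definition 2.2** (agreement)**.** *For $\delta<\infty$, the losses $\delta$-agree if*
$$G_\xi(x)\le(1+\delta)\,G_{\xi'}(x)\qquad\text{for all }\xi,\xi',x.$$
*For $\delta=\infty$ nothing is required.*

Averaging shows that each $G_\xi$ is then within a factor $1+\delta$ of the objective gap $\mathbb E G_\xi$.

**Definition 2.3** ($K$-query method)**.** *The method knows $L,\mu,\delta$ and a starting point $x_0$. At each query it either draws a new i.i.d. sample or selects an earlier sample that it has queried fewer than $K$ times. It chooses any $x\in\mathbb R^d$ and receives $f_\xi(x)$ and $\nabla f_\xi(x)$ for that sample. It may use the proximal map of $g_\xi$ freely. Its choices and its output are arbitrary measurable functions of the past answers and of its own random seed.*

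**Definition 2.4** (proximal gradient operator)**.** *For $F=f+g$, let*
$$T_L(y|F)=\operatorname*{argmin}_z\Big\{g(z)+f(y)+\langle\nabla f(y),z-y\rangle+\frac L2\|z-y\|^2\Big\}.$$

### 2.2 Two standard tools

**Lemma 2.5** (proximal gradient inequality)**.** *Let $F$ be a loss as in Assumption 2.1 and let $x^+=T_L(y|F)$. For all $z$,*
$$F(x^+)+\frac L2\|z-x^+\|^2\le F(z)+\frac{L-\mu}2\|z-y\|^2.\tag{2.1}$$

*Proof.* The function minimized in Definition 2.4 is $L$-strongly convex, and it lies between $F$ and $F+\frac{L-\mu}2\|\cdot-y\|^2$. Compare its values at $z$ and at its minimizer $x^+$. □

For a finite, $1$-strongly convex function $h$ and $\lambda\ge1$, write
$$h^\lambda(x)=\min_p\Big\{h(p)+\frac\lambda2\|p-x\|^2\Big\},$$
and let $p_h(x)$ be the minimizer.

**Lemma 2.6** (Moreau envelope)**.** *Let $h,\tilde h$ be finite and $1$-strongly convex.*

(i) *$h^\lambda$ is $\lambda$-smooth and $\frac12$-strongly convex. It has the same minimizer and minimum value as $h$.*

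(ii) *If $h\le(1+\delta)\tilde h$, then $h^\lambda\le(1+\delta)\tilde h^\lambda$.*

(iii) *If $\tilde h\le h$ everywhere and $\tilde h=h$ near $p_{\tilde h}(x)$, then $\tilde h^\lambda=h^\lambda$ near $x$.*

*Proof.* Item (i) is standard [3]. For strong convexity, note that the conjugate $h^*+\frac1{2\lambda}\|\cdot\|^2$ is $2$-smooth. For (ii), evaluate the objective defining $h^\lambda(x)$ at $p_{\tilde h}(x)$. For (iii), the map $p_{\tilde h}$ is continuous. So for $x'$ near $x$, evaluating at $p_{\tilde h}(x')$ gives $h^\lambda(x')\le\tilde h^\lambda(x')$. The reverse inequality follows from $\tilde h\le h$. □

## 3 SNAG with relaxed momentum attains the rate

The following is the iteration of [1, Definition 3.4], with its momentum parameter written as $\alpha_k=1/t_k$.

**Definition 3.1** (SNAG)**.** *Let $t_k\in[1,\kappa]$ and $v_0=x_0$. Let $F_k$ be the sampled loss used at step $k$, and let $G_k=F_k-F_k(x^*)$. For $k\ge1$,*
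$$\begin{aligned}
y_k&=x_{k-1}+\frac{t_k^{-1}-q}{1-q}(v_{k-1}-x_{k-1}),\\
x_k&=T_L(y_k|F_k),\\
v_k&=x_{k-1}+t_k(x_k-x_{k-1}).
\end{aligned}$$

We use each sample for a block of $K$ consecutive steps. Let $i_k\in[K]$ be the position of step $k$ in its block. The next sequence gives up about a fraction $\bar\delta$ of $t_k$ at each change of sample and rebuilds it during the block.

**Definition 3.2** (momentum sequence)**.** *Let $s=\frac18\min\{\sqrt\kappa,K/\bar\delta\}$, where $K/0=\infty$. Set*
$$\theta_k=\min\Big\{1,\,1-\bar\delta+\frac{i_k}{8s}\Big\},\qquad s_k=\min\Big\{s,\frac k8\Big\},\qquad t_k=\max\{1,\theta_ks_k\}.$$

### 3.1 One step

**Lemma 3.3** (descent)**.** *With the convention $0\cdot\infty=0$,*
$$t_k^2G_k(x_k)+\frac L2\|v_k-x^*\|^2\le t_k(t_k-1)G_k(x_{k-1})+(1-qt_k)\frac L2\|v_{k-1}-x^*\|^2 .$$

*Proof.* This is the error-free case of [1, Theorem 3.11], and we include a short proof. Let $\alpha=1/t_k$ and $z=\alpha x^*+(1-\alpha)x_{k-1}$. Then $z-x_k=\alpha(x^*-v_k)$ and
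$$z-y_k=\frac{\alpha-q}{1-q}(x^*-v_{k-1})+\frac{q(1-\alpha)}{1-q}(x^*-x_{k-1}).$$
The two coefficients are nonnegative and sum to $\alpha$. Therefore
$$\begin{aligned}
G_k(x_k)+\frac{L\alpha^2}2\|v_k-x^*\|^2
&\underset{①}\le G_k(z)+\frac{L-\mu}2\|z-y_k\|^2\\
&\underset{②}\le G_k(z)+\frac{L\alpha(\alpha-q)}2\|v_{k-1}-x^*\|^2+\frac{\mu\alpha(1-\alpha)}2\|x_{k-1}-x^*\|^2\\
&\underset{③}\le(1-\alpha)G_k(x_{k-1})+\frac{L\alpha(\alpha-q)}2\|v_{k-1}-x^*\|^2 .
\end{aligned}$$
Step ① is (2.1), and ② is convexity of the squared norm. Step ③ uses strong convexity of $G_k$ and $G_k(x^*)=0$. Dividing by $\alpha^2$ finishes the proof. □

### 3.2 The convergence rate

*Proof of Theorem 1.1(i).* We use two claims.

(a) For $k\ge2$, $\;t_k(t_k-1)G_k(x_{k-1})\le(1-qt_k)\,t_{k-1}^2G_{k-1}(x_{k-1})$.

(b) $\sum_{k=1}^Nt_k\ge sN/2-16s^2$.

Since $t_1=1$, Lemma 3.3 and (a) give
$$t_N^2G_N(x_N)+\frac L2\|v_N-x^*\|^2\le\frac L2\|x_0-x^*\|^2\prod_{k=1}^N(1-qt_k).$$
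We have $qs\ge1/(8M)$ and $16qs^2\le1/4$. By (b), the product is at most $e^{1/4}e^{-N/(16M)}$. Interpolation gives $G_N\ge0$, and the result follows.

**Proof of (a).** The claim is trivial if $t_k=1$, so let $t_k=\theta_ks_k>1$. Then $qt_k^2\le1/64$, and
$$(1-qt_k)\big(t_k-\tfrac14\big)^2\ge t_k^2-\tfrac12t_k-qt_k^3\ge t_k(t_k-1).\tag{3.1}$$

If $i_k>1$, then $G_k=G_{k-1}$ and
$$t_k-t_{k-1}\le(\theta_k-\theta_{k-1})s_k+\theta_{k-1}(s_k-s_{k-1})\le\tfrac14 .$$
So (3.1) gives the claim.

If $i_k=1$, then $\theta_{k-1}=1$ because $K/(8s)\ge\bar\delta$. Hence
$$t_k\le(1-\bar\delta)s_k+\tfrac18\le(1-\bar\delta)t_{k-1}+\tfrac14 .$$
As $t_k>1$, this forces $\bar\delta=\delta<1$. Now combine (3.1) with $G_k\le(1+\delta)G_{k-1}$ and $(1-\delta)^2(1+\delta)\le1$.

**Proof of (b).** We have $\theta_k\ge i_k/K$, so $\theta_k$ averages at least $1/2$ on each complete block. In a final incomplete block, $\theta_k=1$ for all but at most $8s$ indices. Thus $\sum_k\theta_k\ge N/2-8s$. Also $s_k=s$ for all but at most $8s$ indices, so $\sum_kt_k\ge s\sum_k\theta_k-8s^2$. □

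## 4 No method does better

The solution will be a sum of orthogonal vectors of geometrically decreasing length. A query sees the current one of these vectors only after a long random vector, a *mask*, has been added to it.

Every loss contains all the masks, which is why the losses agree. Each loss also gives slightly more weight to $K$ masks of its own. These outweigh all undiscovered masks, and the method needs one query for each of them.

The use of maxima with graded pieces goes back to Nemirovski and Yudin [14]. Smoothing them by infimal convolution follows Guzmán and Nemirovski [8]. Random rotations are used as in Woodworth and Srebro [17].

### 4.1 The hard problem

By scaling and translation, assume $\mu=1/2$, $L=\lambda:=\kappa/2$ and $x_0=0$. Fix $\delta\in(0,1]$ and positive integers $K,S,m,n$ with
$$S\le2^{-11}\gamma\kappa,\qquad\text{where }\gamma:=\delta/K.\tag{4.1}$$
Put $\sigma=\sqrt{2S}$, $J=[n]\times[K]$ and $R_l=8^{-l}$. Take an orthonormal family
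$$\{u_l,\ w_{l,j}:\ l\in[m],\ j\in J\}\subset\mathbb R^d,$$
which we call the *frame*. It has $D=m(nK+1)$ members. Define
$$c_l=\sum_{i\le l}R_iu_i\quad(c_0=0),\qquad x^*=c_m,\qquad a_{l,j}=R_l(u_l+\sigma w_{l,j}),$$
$$e_{l,j}(x)=8\,\big|R_l^2-\langle a_{l,j},x\rangle\big|-R_l^2 .$$
For $\xi\in[n]$, define weights in $[0,\delta]$ by
$$\beta^\xi_j=\begin{cases}\gamma(K+1-i)&\text{if }j=(\xi,i),\\0&\text{otherwise.}\end{cases}$$
The *pieces* of loss $\xi$ are
$$\begin{aligned}
P^\xi_{l,j}(x)&=\tfrac12\|x-c_{l-1}\|^2+e_{l,j}(x)+\beta_j^\xi\,e_{l,j}(x)_+\qquad(l\in[m],\ j\in J),\\
P_*(x)&=\tfrac12\|x-x^*\|^2,\\
P_\infty(x)&=\|x\|^2-1 .
\end{aligned}$$
We call $l$ the *level* of $P^\xi_{l,j}$. Let $h_\xi$ be the maximum of all these pieces. The problem is
$$f_\xi=h_\xi^\lambda,\qquad g_\xi=0,\qquad\xi\text{ uniform on }[n].$$

**Lemma 4.1** (the problem is admissible)**.** *These losses satisfy Assumption 2.1, have minimum value $0$, and $\delta$-agree.*

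*Proof.* Each $e_{l,j}$ is convex, and $e\mapsto e+\beta e_+$ is convex and nondecreasing. So every piece is $1$-strongly convex, and so is $h_\xi$.

Since $\langle a_{l,j},x^*\rangle=R_l^2$,
$$P^\xi_{l,j}(x^*)=\tfrac12\sum_{i=l}^mR_i^2-R_l^2\le\big(\tfrac{32}{63}-1\big)R_l^2<0 .$$
Also $\|x^*\|^2\le1/63$, so $P_\infty(x^*)<0$. Thus $h_\xi\ge P_*\ge0$ everywhere, and $h_\xi=P_*$ near $x^*$.

Let $h$ be the maximum of the pieces with all weights set to zero. Then $h\ge0$ and $h\ge e_{l,j}$, so $(e_{l,j})_+\le h$. It follows that
$$h\le h_\xi\le(1+\delta)h\qquad\text{for every }\xi.$$
Now apply Lemma 2.6(i) and (ii). □

### 4.2 What one query can see

Consider queries $(x_k,\xi_k)$ for $k=1,\dots,N$, where $N\le(m-1)S$. In this section $x_k$ denotes the $k$th query point of an arbitrary method. Query $k$ belongs to *stage* $l=\lceil k/S\rceil$. Assume that
$$\text{no loss is queried more than }K\text{ times within one stage.}\tag{4.2}$$

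If query $k$ is the $i$th query to $\xi_k$ in its stage, put $j_k=(\xi_k,i)$. Let $J_k$ be the set of indices $j_{k'}$ with $k'\le k$ in the same stage. Thus $|J_k|\le S$.

We call the following pieces of loss $\xi_k$ *retained*:

- $P_\infty$;
- all pieces of level less than $l$;
- the pieces $P^{\xi_k}_{l,j}$ with $j\in J_k$.

The other pieces are *omitted*. Let $\tilde h_k$ be the maximum of the retained pieces. Given $\xi_1,\dots,\xi_k$, it is determined by $a_{l,j_k}$ and the list
$$\mathcal V_k=\{u_{l'},w_{l',j}:l'<l,\ j\in J\}\cup\{a_{l,j}:j\in J_k\setminus\{j_k\}\}.$$

Define
$$z_k=u_l-\frac1{|J_k|+\sigma^2}\sum_{j\in J_k}(u_l+\sigma w_{l,j}).$$
A direct computation gives $\langle z_k,a_{l,j}\rangle=0$ for $j\in J_k$. So $z_k$ is the residual of $u_l$ after projection onto the span of these vectors, and $\|z_k\|\le1$. Let
$$Z_k=\{z_k,\ w_{l,j_k}\}\cup\{w_{l,j}:j\notin J_k\}\cup\{u_{l'},w_{l',j}:l'>l,\ j\in J\}.$$
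This set has at most $D$ members. All are orthogonal to $\mathcal V_k$, and all except $w_{l,j_k}$ are orthogonal to $a_{l,j_k}$.

**Lemma 4.2** (one query uncovers one mask)**.** *There are $B,\eta>0$, independent of $d$, the frame and the queries, with the following property. Suppose that either $\|x_k\|>B$, or $|\langle z,x_k\rangle|\le\eta$ for all $z\in Z_k$. Then $f_{\xi_k}=\tilde h_k^\lambda$ in a neighborhood of $x_k$.*

*Proof.* Let $p=p_{\tilde h_k}(x_k)$. By Lemma 2.6(iii) and continuity, it suffices to show that every omitted piece is strictly below $\tilde h_k$ at $p$.

We first dispose of distant queries. There is $C_0$, depending only on $\sigma$, such that every piece other than $P_\infty$ is at most $\frac12\|p\|^2+C_0(1+\|p\|)$, and every subgradient of every piece has norm at most $2\|p\|+C_0$. The first bound shows that $P_\infty$ is strictly the largest piece when $\|p\|$ is large. The second gives $\lambda\|x_k-p\|\le2\|p\|+C_0$, so $\|p\|$ is large when $\|x_k\|$ is. This defines $B$.

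Now assume that $|\langle z,x_k\rangle|\le\eta$ for all $z\in Z_k$. Below, the constants in $O(\eta)$ depend only on $m$ and $\sigma$. Write $\beta_j=\beta_j^{\xi_k}$ and
$$r=1-\frac{\langle u_l,p\rangle}{R_l},\qquad r_j=1-\frac{\langle a_{l,j},p\rangle}{R_l^2}=r-\frac{\sigma\langle w_{l,j},p\rangle}{R_l}.$$
Define the *height* of a piece $P$ as
$$R_l^{-2}\Big(P(p)-\tfrac12\|p-c_{l-1}\|^2\Big).$$
The piece of level $l$ with index $j$ has height
$$(8|r_j|-1)+\beta_j(8|r_j|-1)_+ .$$
We use four claims.

(a) $r_j=r+O(\eta)$ for $j\notin J_k$.

(b) $|r_{j_k}-r|\le\gamma/32+O(\eta)$.

(c) $\max_{j\in J_k}|r_j|\ge2-3r-O(\eta)$.

(d) $P_*$ and all pieces of level greater than $l$ have height at most $r+O(\eta)$.

*Case 1: $|r|\ge1/3$.* Put $E=8|r_{j_k}|-1$. By (b) and $\gamma\le1$, for small $\eta$,
$$E\ge8|r|-\tfrac54-O(\eta)\ge|r|+1 .$$
The retained piece $j_k$ has height $(1+\beta_{j_k})E$, so it is strictly above the pieces in (d).

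Let $j\notin J_k$. Then $j$ either belongs to another loss or comes later than $j_k$ in the list of loss $\xi_k$. In both cases $\beta_j\le\beta_{j_k}-\gamma$. By (a) and (b), its height is at most
$$(1+\beta_j)\Big(E+\frac\gamma4+O(\eta)\Big)\le(1+\beta_{j_k})E-\gamma E+\frac\gamma2+O(\eta).$$
Since $E\ge1$, this is strictly less than $(1+\beta_{j_k})E$ for small $\eta$.

*Case 2: $|r|<1/3$.* By (c), some retained piece has height at least $7-O(\eta)$. By (a) and (d), every omitted piece has height at most $10/3+O(\eta)$.

A single sufficiently small $\eta$, depending on $m,\sigma,\gamma$, serves both cases.

**Proof of (a) and (b).** The vector $\lambda(x_k-p)$ lies in $\partial\tilde h_k(p)$, so it is a convex combination of subgradients of retained pieces. Each such subgradient is either $2p$, or $p-c_{l'-1}+\vartheta a_{l',j}$ with $|\vartheta|\le16$. Hence
$$\lambda x_k=(\lambda+\rho)p+\vartheta a_{l,j_k}+y,\qquad\rho\in[1,2],\quad|\vartheta|\le16,\quad y\in\operatorname{span}\mathcal V_k .$$
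Taking inner products with the members of $Z_k$ gives
$$|\langle z,p\rangle|\le\eta\quad(z\in Z_k\setminus\{w_{l,j_k}\}),\qquad|\langle w_{l,j_k},p\rangle|\le\eta+\frac{16R_l\sigma}\lambda.\tag{4.3}$$
The first inequality proves (a). The second proves (b), because $16\sigma^2/\lambda=64S/\kappa\le\gamma/32$ by (4.1).

**Proof of (c).** Apply (4.3) to $z_k$ and use $|J_k|\le S$:
$$1-r=\frac{\sum_{j\in J_k}(1-r_j)}{|J_k|+2S}+O(\eta)\le\frac13\Big(1+\max_{j\in J_k}|r_j|\Big)+O(\eta).$$

**Proof of (d).** For $l<l'\le m+1$, (4.3) gives
$$\begin{aligned}
\tfrac12\|p-c_{l'-1}\|^2-\tfrac12\|p-c_{l-1}\|^2
&=\sum_{i=l}^{l'-1}\Big(\tfrac12R_i^2-R_i\langle u_i,p\rangle\Big)\\
&\le R_l^2\Big(\tfrac{32}{63}-1+r+O(\eta)\Big).
\end{aligned}$$
Taking $l'=m+1$ handles $P_*$. For $l'\le m$, (4.3) also gives $e_{l',j}(p)=7R_{l'}^2+O(\eta)$. The terms containing $e_{l',j}$ therefore add at most $14/64+O(\eta)$ to the height. Finally, $\frac{32}{63}+\frac{14}{64}<1$. □

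### 4.3 The lower bound

**Proposition 4.3** (a constant factor per stage)**.** *Let the frame be uniformly random, and let $N\le(m-1)S$. Consider a deterministic method that chooses its $N$ query points and loss indices adaptively and always obeys (4.2). If $d$ exceeds a threshold independent of the method, then with probability at least $7/8$ its output satisfies*
$$\|\hat x-x^*\|^2\ge\tfrac{63}{256}\,64^{-(m-1)}\|x^*\|^2 .$$

*Proof.* Run the method against a simulated oracle, which answers query $k$ using $\tilde h_k^\lambda$ in place of $f_{\xi_k}$.

Fix $k$ and a possible sequence of indices $(\xi_1,\dots,\xi_k)$. For this sequence, $\mathcal V_k$ and $Z_k$ are fixed lists of linear combinations of the frame, and $\tilde h_1,\dots,\tilde h_{k-1}$ are determined by $\mathcal V_k$. So $\mathcal V_k$ determines whether the method chooses this sequence. On that event it also determines $x_k$.

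Conditionally on $\mathcal V_k$, the law of the frame is invariant under the orthogonal maps that fix $\mathcal V_k$. Each $z\in Z_k$ is therefore uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d-D$. On the event that this sequence is chosen and $\|x_k\|\le B$, Chebyshev's inequality gives
$$\mathbb P\big(|\langle z,x_k\rangle|>\eta\ \big|\ \mathcal V_k\big)\le\frac{B^2}{\eta^2(d-D)}.$$
The events for different index sequences are disjoint. Summing over them, over $z$ and over $k$, the hypothesis of Lemma 4.2 fails at some query with probability at most
$$\frac{NDB^2}{\eta^2(d-D)}.$$
If it never fails, induction on $k$ shows that the simulated and true runs coincide.

The simulated output $\hat x$ depends only on the frame vectors of levels below $m$. The same argument gives
$$\mathbb P\big(\|\hat x\|\le1\text{ and }|\langle u_m,\hat x\rangle|>R_m/2\big)\le\frac4{R_m^2(d-D)}.$$
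Outside this event $\|\hat x-x^*\|\ge R_m/2$, since $\langle u_m,x^*\rangle=R_m$ and $\|x^*\|^2\le1/63$. Moreover,
$$R_m^2/4\ge\tfrac{63}{256}\,64^{-(m-1)}\|x^*\|^2.$$
Both failure probabilities tend to $0$ as $d\to\infty$. □

*Proof of Theorem 1.1(ii).* We choose the parameters of the construction in two ways.

*Case 1: $\bar\delta\kappa/K\ge32\sqrt\kappa$.* Use agreement parameter $\bar\delta$, the given $K$, and
$$S=\lfloor2^{-11}\bar\delta\kappa/K\rfloor,\qquad n=8N^2 .$$
Since $\kappa\ge2^{12}$, we have $S\ge1$, and so $S\ge2^{-12}\bar\delta\kappa/K\ge2^{-13}M$. With probability at least $15/16$, the first $N$ i.i.d. samples are distinct. In that event a $K$-query method obeys (4.2).

*Case 2: $\bar\delta\kappa/K<32\sqrt\kappa$.* Take $n=1$ and $S=\lfloor\sqrt\kappa/64\rfloor$. In the construction, replace $(\delta,K)$ by $(1,S)$. Then (4.1) holds, and (4.2) is automatic because a stage has only $S$ queries. There is a single loss, so $\delta$-agreement holds for every $\delta$. Also $S\ge2^{-7}\sqrt\kappa\ge2^{-13}M$.

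In both cases put $m=\lceil N/S\rceil+1$. Condition on the method's seed and on the sample sequence, which are independent of the frame, and apply Proposition 4.3. With overall probability at least $\frac{15}{16}\cdot\frac78>\frac34$,
$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac{63}{256}\,64^{-N/S-1}\ge2^{-9}\exp\Big(-\frac{2^{16}N}M\Big).$$
By averaging, some fixed frame gives this event probability at least $3/4$. Lemma 4.1 shows that the resulting problem is admissible. □

**Remark 4.4.** *The proof gives three further facts.*

(i) *Lemma 4.2 identifies the loss on a neighborhood of the query. So the bound also holds for oracles that return Hessians, or any other information determined by the germ of the loss at the query point.*

(ii) *Near $x^*$, all the losses equal the same multiple of $\|x-x^*\|^2$. So no assumption on the sampled Hessians at the solution can exclude the example.*

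(iii) *We have $f_\xi(x)\ge\frac14\|x-x^*\|^2$ and $f_\xi(0)\le h_\xi(0)\le15\|x^*\|^2$. So the bound also holds for the relative objective gap, with a further factor $1/60$.*

## 5 Quadratic losses are an exception, until a proximal term is added

Throughout this section $K=1$.

### 5.1 The unconstrained case

The next proposition adapts the $H^{-1}$ potential of [10] to our setting. After a change of variables it is an instance of acceleration under multiplicative noise [7, 16]. We include it to make the contrast with Theorem 1.1 precise.

**Proposition 5.1** (quadratic losses accelerate)**.** *Let Assumption 2.1 hold with $g_\xi=0$ and quadratic $f_\xi$ that $1$-agree. Run SNAG with a fresh sample at every step, with $L$ replaced by $3L$ (also in $q$), and with $t_k=\sqrt{3\kappa}$. Then*
$$\mathbb E\|x_N-x^*\|^2\le2\big(1-1/\sqrt{3\kappa}\big)^N\|x_0-x^*\|^2 .$$

*Proof.* Let $H_\xi=\nabla^2f_\xi$, $H=\mathbb EH_\xi$ and $A_\xi=H^{-1/2}H_\xi H^{-1/2}$. Then $\mathbb EA_\xi=I$ and $\frac12I\preceq A_\xi\preceq2I$. Hence $A_\xi^2\preceq\frac52A_\xi-I$ and $\mathbb EA_\xi^2\preceq\frac32I$.

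Use the variable $x'=H^{-1/2}(x-x^*)$, and put
$$\phi(x')=\tfrac12\langle x',Hx'\rangle=\tfrac12\|x-x^*\|^2.$$
As a function of $x'$, $\phi$ is $L$-smooth and $\mu$-strongly convex. The gradient step becomes $x_k'=y_k'-A_\xi\nabla\phi(y_k')/(3L)$. Conditionally on the past, for fixed $z$,
$$\begin{aligned}
\mathbb E\Big[\phi(x_k')+\tfrac{3L}2\|z-x_k'\|^2\Big]
&\underset{①}\le\phi(y_k')+\langle\nabla\phi(y_k'),z-y_k'\rangle+\tfrac{3L}2\|z-y_k'\|^2
+\frac{-1+\frac14+\frac34}{3L}\|\nabla\phi(y_k')\|^2\\
&\underset{②}\le\phi(z)+\tfrac{3L-\mu}2\|z-y_k'\|^2 .
\end{aligned}$$
Step ① uses smoothness and the two moments of $A_\xi$. Step ② uses strong convexity.

This is (2.1) in conditional expectation. The proof of Lemma 3.3 then shows that $\phi(x_k')+\frac\mu2\|v_k'\|^2$ contracts in expectation by the factor $1-1/\sqrt{3\kappa}$. Its initial value is at most $2\phi(x_0')$. □

### 5.2 The constrained case

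The change of variables above does not commute with a proximal map. The next theorem shows that the conclusion itself then fails.

**Definition 5.2** (forward momentum method)**.** *Let $g_\xi=g$ for all $\xi$. At step $k$, using the past in any way, the method chooses a step size $\eta_k>0$, a batch size $m_k$, and a point $y_k\in x_0+\operatorname{span}\{d_1,\dots,d_{k-1}\}$. It averages $m_k$ fresh gradients at $y_k$ to obtain $\hat\nabla_k$, and sets*
$$d_k=\operatorname{prox}_{\eta_kg}(y_k-\eta_k\hat\nabla_k)-y_k .$$
*Its output is $\hat x=x_0+\sum_k\Gamma_kd_k$ for some $\Gamma_k\ge0$.*

In SNAG, $x_k-x_{k-1}$ equals $d_k$ plus a nonnegative multiple of $x_{k-1}-x_{k-2}$. So the definition covers SNAG with every momentum sequence, adaptive restarts and arbitrary batches. The output may be $x_k$, $v_k$ or an average of iterates.

**Theorem 5.3** (a cone removes the acceleration)**.** *Let $\kappa\ge4$, $\delta\in(0,1]$ and $N\ge1$. There are quadratic losses $f_\xi$, a closed convex cone with indicator $g$, and a feasible $x_0$ such that the following hold.*

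(i) *Both $(f_\xi)$ and $(f_\xi+g)$ satisfy Assumption 2.1, with the same $x^*$, and both families $\delta$-agree.*

(ii) *On $(f_\xi+g)$, every forward momentum method that uses at most $N$ samples satisfies, with probability at least $15/16$,*
$$\|\hat x-x^*\|^2\ge\Big(1-\frac{144N}{\delta^2\kappa}\Big)\|x_0-x^*\|^2 .$$

*Proof.* Let $n=8N^2$ and $\theta=\delta/3$. Write $x=(a,b_1,\dots,b_n)$, where $a=(a_0,\dots,a_n)$ and each $b_j$ lie in $\mathbb R^{n+1}$. A sample is a uniform index $j\in[n]$ together with a uniform sign, and
$$f_{j,\pm}(x)=\mu\|a\|^2+\frac L4\sum_{i=1}^n\|b_i\|^2\pm\theta\sqrt{\mu L}\,\langle a,b_j\rangle .$$
The cone is $\{x:a_j\ge\|b_j\|\text{ for all }j\in[n]\}$. The point $x_0$ has $a_0=1$ and all other coordinates zero.

The last term of $f_{j,\pm}$ is, in absolute value, at most $\theta$ times the sum of the other two. So all Hessians have spectrum in $[\mu,L]$, and $x^*=0$. The ratio of any two losses is at most $(1+\theta)/(1-\theta)\le1+\delta$. This proves (i).

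With probability at least $15/16$, the first $N$ sampled indices are distinct. Assume that they are. By induction, the coordinates $(a_j,b_j)$ vanish in every $y_k$ up to and including the step at which $j$ is drawn.

Write $a(x)$ for the $a$-part of $x$. The $a$-part of $\hat\nabla_k$ is then $2\mu\,a(y_k)$. Projection onto the cone $\{a_j\ge\|b_j\|\}$ never decreases $a_j$, because this cone is self-dual. Hence
$$a(d_k)=-2\mu\eta_k\,a(y_k)+r_k,\qquad r_k\ge0\text{ coordinatewise.}$$
The projection sends $(0,b_j)$ to $(\|b_j\|/2,\,b_j/2)$. So each index $j$ in batch $k$ has
$$r_{k,j}=\frac{\eta_k\theta\sqrt{\mu L}\,\|a(y_k)\|}{2m_k}.$$

Put $W_k=2\mu\eta_k\Gamma_k\|a(y_k)\|$, $W=\sum_kW_k$ and $\nu=16N/(\theta^2\kappa)=144N/(\delta^2\kappa)$. We may assume $\nu<1$. The batches use disjoint coordinates, all different from coordinate $0$. By nonnegativity and the Cauchy–Schwarz inequality,
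$$\Big\|a(x_0)+\sum_k\Gamma_kr_k\Big\|^2\ge1+\frac{\theta^2\kappa}{16}\sum_k\frac{W_k^2}{m_k}\ge1+\frac{W^2}\nu .$$
Therefore
$$\|\hat x\|\ge\|a(\hat x)\|\underset{①}\ge\sqrt{1+W^2/\nu}-W\underset{②}\ge\sqrt{1-\nu}.$$
Step ① is the triangle inequality. Step ② is the Cauchy–Schwarz inequality for the vectors $(\sqrt{1-\nu},\sqrt\nu)$ and $(1,W/\sqrt\nu)$. □

### 5.3 Discussion

For $\delta=1$, SNAG solves the unconstrained problem of Theorem 5.3 at the accelerated rate. After adding a constraint that the solution already satisfies, it needs $\Omega(\kappa)$ samples to halve the squared distance. Unlike Theorem 1.1(ii), this statement concerns a class of methods and not all methods.

Theorem 1.1 has three limits of scope. The upper bound assumes that each loss is strongly convex, an assumption that only strengthens the lower bound. The lower bound needs a large dimension, as is usual for first order complexity. Finally, the hard losses agree in value, while their Hessians may differ greatly away from the solution. We do not determine the one-query complexity when the sampled Hessians also agree at every point.
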